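\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\BDD}{\textsc{bdd}}
\newcommand{\BDDs}{\textsc{bdd}s}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}

\title{Binary Decision Diagrams:\\ Counting by Percolation, Unranking by Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Counting by Percolation, Unranking by Substitution}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Cl\'ement and Genitrini showed how to count and unrank the reduced ordered binary
decision diagrams (\textsc{robdd}s) with $n$ nodes over $k$ ordered variables without
listing all Boolean functions. We give short proofs of both results. If every
non-constant function is marked independently with probability $u$, the generating
function of \textsc{robdd}s by decision nodes is the expected number of fully marked
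diagrams, and this number grows by a binomial increment with each variable. This
yields a counting algorithm with $O(kn^3)$ arithmetic operations on integers. An
elementary bijection on lists of distinct functions gives unranking, hence uniform
sampling, in $O(kn)$ operations after a pre-computation of $O(kn^4)$ operations.
\end{abstract}

\section{Introduction}

Once the variables are ordered, a Boolean function has a canonical representation as a
directed acyclic graph, its reduced ordered binary decision diagram or
\textsc{robdd}~\cite{Bryant86}. The books of Wegener~\cite{Wegener00} and
Knuth~\cite{Knuth11} describe this structure and its uses. It is natural to ask how
many \textsc{robdd}s have $k$ variables and $n$ nodes, and how to draw one of them
uniformly, for example to test a program. Inspecting all $2^{2^k}$ functions, as Newton
and Verna did~\cite{NV19}, is feasible only for very small $k$.

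Cl\'ement and Genitrini~\cite{CG20} answered both questions. They group the diagrams by
their depth-first spanning tree, called the spine, and decompose spines recursively
while recording the profile of the nodes already visited. Their main result
\cite[Propositions 5--7]{CG20} is that the diagrams can be counted with
$O(\frac1k 2^{3k^2/2+k})$ arithmetic operations and, after pre-computation, unranked
with $O(n\tau)$ operations, where $\tau$ is the number of spines. The simplest counting
proof we know of is a later one by the same authors~\cite{CG23}. It removes the layers
of a diagram from the top and distributes the dangling edges by means of Stirling
numbers. Reducedness is enforced by inclusion--exclusion, which is encoded in a family
of linear maps on polynomials. The resulting algorithm takes $O(kn^4)$ operations, and
the conclusion of~\cite{CG23} notes that the method also applies to sampling.

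In this paper we count by computing one expectation in two ways. Mark functions at
random and call a function a survivor if all decision nodes of its diagram are marked.
The probability of survival records the size of the diagram, each shared node being
counted once. On the other hand, $z$ survivors offer exactly $z^2-z$ candidates to the
next variable, however their diagrams overlap. Thus a single integer is all we need to
remember about a layer, and we count with $O(kn^3)$ operations.

Unranking calls for a bijection. Here we borrow from~\cite{CG23} the idea of removing
the top layer of a diagram with several entries, but we require the entries to be
\emph{distinct}. Reducedness can then be read on the removed layer alone, and
inclusion--exclusion disappears. We unrank with $O(kn)$ operations after a
pre-computation of $O(kn^4)$ operations. The two arguments are independent, and the
second one also counts the diagrams, so it gives by itself the whole result
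of~\cite{CG20} quoted above.

Our other ingredients have precedents. Reading a generating function off a random
process is a familiar device for directed animals~\cite{Dhar83,LM07}. Naming objects by
first occurrence is a standard normal form for automata~\cite{AMR07}. The passage from
bijections to unranking is the recursive method of Nijenhuis and Wilf~\cite{NW78}.

Section~\ref{sec:context} fixes the notation and Section~\ref{sec:rec} proves the
recurrences. Section~\ref{sec:algo} turns them into algorithms and checks that the
bounds of~\cite{CG20} follow.

\section{Decision diagrams as sets of functions}
\label{sec:context}

\begin{definition}[BDD]
An \textsc{robdd}, or \BDD\ for short, is a rooted directed graph whose nodes are all
reachable from the root. It has two sinks $\bot$ and $\top$, of index $0$. Any other
node is a \emph{decision node}: it has an index $j\ge1$, tests the variable $x_j$, and
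has two distinct children of smaller index, its \emph{low} and \emph{high} child. No
two decision nodes have the same index and the same ordered pair of children. The
\emph{index} of a \BDD\ is that of its root, and its \emph{size} is its number of
nodes, sinks included.
\end{definition}

As in~\cite{CG20}, $N(n,k)$ is the number of \BDDs\ of size $n$ and index $k$, up to
isomorphism. We always assume $n\ge3$ and $k\ge1$.

Let $\cF_j$ be the set of Boolean functions of $x_1,\dots,x_j$, so that
$\{\bot,\top\}=\cF_0\subset\cF_1\subset\cdots$. The index of a function is the least
$j$ such that it lies in $\cF_j$. For $g,h\in\cF_{j-1}$, let $\langle g,h\rangle_j$ be
the function equal to $g$ when $x_j=0$ and to $h$ when $x_j=1$. Every $f\in\cF_j$ is
uniquely of this form. If $g=h$, then $f=g$. Otherwise $f$ has index $j$, and we call
$g$ and $h$ its children. Put $D(\bot)=D(\top)=\emptyset$ and, when $f$ has children
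$g$ and $h$,
\begin{equation}\label{eq:D}
D(f)=\{f\}\cup D(g)\cup D(h).
\end{equation}

The only result we quote is Bryant's canonicity theorem~\cite{Bryant86}: each
non-constant function is computed by exactly one \BDD, whose nodes compute pairwise
distinct functions. Identifying a node with its function, the decision nodes of the
\BDD\ of $f$ are thus the elements of $D(f)$. Hence \emph{$N(n,k)$ is the number of
functions $f$ of index $k$ with $|D(f)|=n-2$}.

\section{Two recursive descriptions}
\label{sec:rec}

\subsubsection*{Percolation point of view}
For $y\ge2$ we define polynomials $P_j(y)\in\mathbb{Z}[u]$ by $P_0(2)=1$, by $P_0(y)=0$
for $y>2$, and by
\begin{equation}\label{eq:P}
P_j(y)=\sum_{z\,:\;z\le y\le z^2}\binom{z^2-z}{y-z}\,u^{y-z}(1-u)^{z^2-y}\,P_{j-1}(z).
\end{equation}

\begin{proposition}\label{prop:perc}
For every $k\ge1$,
\begin{equation}\label{eq:gf}
\sum_{n\ge3}N(n,k)\,u^{n-2}=u\sum_{z\ge2}(z^2-z)\,P_{k-1}(z).
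\end{equation}
\end{proposition}

\begin{proof}
Both sums are finite, so it suffices to take $u\in(0,1)$. Mark each non-constant
function of $\cF_k$ independently with probability $u$. Say that $f$ \emph{survives} if
all elements of $D(f)$ are marked, an event of probability $u^{|D(f)|}$. Let $X_j$ be
the number of survivors in $\cF_j$, so $X_0=2$. By linearity of expectation, the left
side of~\eqref{eq:gf} is $\mathbb{E}[X_k-X_{k-1}]$.

By~\eqref{eq:D}, a function of index $j$ survives if and only if it is marked and both
its children survive. Condition on the marks in $\cF_{j-1}$ and let $z=X_{j-1}$.
Exactly $z^2-z$ functions of index $j$ have two surviving children, so $X_j-X_{j-1}$ is
binomial with parameters $z^2-z$ and $u$. Therefore $P_j(y)=\mathbb{P}(X_j=y)$, and the
right side of~\eqref{eq:gf} is $\mathbb{E}[X_k-X_{k-1}]$ as well.\qed
\end{proof}

For instance $X_1$ equals $2$, $3$, $4$ with probabilities $(1-u)^2$, $2u(1-u)$, $u^2$.
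For $k=2$ we get
\[
u\bigl(2(1-u)^2+12u(1-u)+12u^2\bigr)=2u+8u^2+2u^3,
\]
which accounts for the $2^4-2^2$ functions of index $2$. One more step gives
$2u+16u^2+60u^3+88u^4+74u^5$ for the $2^8-2^4$ functions of index $3$.

\subsubsection*{Substitution point of view}
For $m\ge1$, let $\cA_j(m,s)$ be the set of lists $F=(f_1,\dots,f_m)$ of distinct
functions of $\cF_j$ such that $D(F)=\bigcup_i D(f_i)$ has $s$ elements. Let $A_j(m,s)$
be its cardinality. We have $A_0(1,0)=A_0(2,0)=2$, and $A_0(m,s)=0$ otherwise. A \BDD\
is determined by the two children of its root, so \emph{the \BDDs\ of size $n$ and
index $k$ are in bijection with $\cA_{k-1}(2,n-3)$}.

\begin{definition}[Pattern]
A \emph{pattern} is a sequence of distinct ordered pairs of letters from
$\{1,\dots,v\}$ in which all $v$ letters occur, their first occurrences being in
increasing order from left to right. A pair $(a,a)$ is a \emph{loop}. A pattern with
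$\ell$ loops and $r$ other pairs has \emph{type} $(\ell,r,v)$. The set of patterns of
this type is $\cC(\ell,r,v)$, and its cardinality is $C(\ell,r,v)$.
\end{definition}

Note that $v\le\ell+2r$. Given a pattern $\pi$ and a list $G=(g_1,\dots,g_v)$ in
$\cF_{j-1}$, let $\pi[G]$ be the list obtained by replacing each pair $(a,b)$ of $\pi$
with $\langle g_a,g_b\rangle_j$.

\begin{proposition}\label{prop:subst}
For $j\ge1$, the map $(\pi,G)\mapsto\pi[G]$ is a bijection
\begin{equation}\label{eq:A}
\bigsqcup_{r=0}^{\min(m,s)}\ \bigsqcup_{v=1}^{m+r}\
\cC(m-r,r,v)\times\cA_{j-1}(v,s-r)\ \longrightarrow\ \cA_j(m,s).
\end{equation}
\end{proposition}

\begin{proof}
The entries of $G$ are distinct. Hence distinct pairs give distinct functions, and the
entries of $\pi[G]$ of index $j$ are those coming from the $r$ non-loops. Since every
letter occurs, \eqref{eq:D} shows that $D(\pi[G])$ is the disjoint union of $D(G)$ and
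these $r$ functions.

Conversely, write the entries of $F\in\cA_j(m,s)$ in the form $\langle g,h\rangle_j$
and read the $2m$ components from left to right. The equation $F=\pi[G]$ has exactly
one solution: $G$ lists the distinct components in order of first occurrence, and $\pi$
is obtained by replacing each component with its position in $G$.\qed
\end{proof}

Deleting the last pair of a pattern leaves a pattern, possibly on fewer letters. So
every pattern is built in a unique way from the empty one, of type $(0,0,0)$, by
appending pairs. The pairs that may follow a pattern of type $(\ell,r,v)$ are these,
where $a,b\le v$:
\begin{equation}\label{eq:C}
\begin{array}{l@{\qquad}c@{\qquad}l}
\text{appended pair}&\text{choices}&\text{new type}\\ \hline
(a,a)\text{, not yet used}&v-\ell&(\ell+1,r,v)\\
(v+1,v+1)&1&(\ell+1,r,v+1)\\
(a,b)\text{ with }a\ne b\text{, not yet used}&v^2-v-r&(\ell,r+1,v)\\
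(a,v+1)\text{ or }(v+1,a)&2v&(\ell,r+1,v+1)\\
(v+1,v+2)&1&(\ell,r+1,v+2)
\end{array}
\end{equation}
The numbers of choices depend only on the type. Thus~\eqref{eq:C} is a bijective
recurrence for $C(\ell,r,v)$ with at most five terms.

For instance $C(2,0,2)=1$, $C(1,1,2)=4$ and $C(0,2,2)=1$. Multiplying by $A_0(2,0)=2$,
we find again the numbers $2$, $8$, $2$ of \BDDs\ of index $2$.

\section{Counting and Unranking BDDs}
\label{sec:algo}

As in~\cite{CG20,CG23}, an arithmetic operation on integers has unit cost. Our bounds
also include comparisons and array accesses.

\subsubsection*{Counting BDDs}
Algorithm~\ref{algo:count} evaluates recurrence~\eqref{eq:P} on truncated series.

\begin{algorithm}[htb]
\caption{\textsc{count}$(n,k)$. All series are taken modulo $u^{n-2}$.}
\label{algo:count}
\begin{algorithmic}
\State $P_0(2)\gets1$, and $P_0(y)\gets0$ for $2<y<n$
\For{$j\gets1$ to $k-1$}
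  \State $P_j(y)\gets0$ for $2\le y<n$
  \For{$z\gets2$ to $n-1$}
    \State $Q\gets(1-u)^{z^2-z}\,P_{j-1}(z)$
    \For{$y\gets z$ to $n-1$}
      \State $P_j(y)\gets P_j(y)+\binom{z^2-z}{y-z}\,Q$
      \State $Q\gets Q\cdot u/(1-u)$
    \EndFor
  \EndFor
\EndFor
\State \Return the coefficient of $u^{n-3}$ in $\sum_{z=2}^{n-1}(z^2-z)\,P_{k-1}(z)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:count}
Algorithm~\ref{algo:count} computes $N(n,k)$ with $O(kn^3)$ arithmetic operations, and
needs to store $O(n^2)$ integers.
\end{theorem}

\begin{proof}
By~\eqref{eq:P} and induction, $u^{y-2}$ divides $P_j(y)$. So only the terms $z<n$
contribute to the coefficient of $u^{n-2}$ in~\eqref{eq:gf}, and the output is correct.

Fix $j$ and $z$. The first $n$ binomial coefficients $\binom{z^2-z}{i}$ cost $O(n)$
operations, and the product that initializes $Q$ costs $O(n^2)$. Each pass of the inner
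loop costs $O(n)$, since multiplying by $u/(1-u)$ means shifting the coefficients and
taking their partial sums. There are fewer than $kn$ pairs $(j,z)$, and only two
consecutive values of $j$ have to be kept in memory.\qed
\end{proof}

\subsubsection*{Unranking BDDs}
To unrank a finite set $S$ is to compute a bijection from $\{0,\dots,|S|-1\}$ to $S$.
A uniform rank then gives a uniform sample, and running through all ranks gives an
exhaustive generator. We use the two usual rules~\cite{NW78}. In a disjoint union, we
locate the rank among the partial sums of the cardinalities and subtract the preceding
sum. In a product $S\times S'$, the two ranks are the quotient and the remainder of the
division by $|S'|$.

\begin{theorem}\label{thm:unrank}
After a pre-computation of $O(kn^4)$ arithmetic operations, which also yields $N(n,k)$,
the \BDDs\ of size $n$ and index $k$ can be unranked with $O(kn)$ operations each.
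\end{theorem}

\begin{proof}
We have to unrank $\cA_{k-1}(2,n-3)$. In~\eqref{eq:A} we have $v+(s-r)\le m+s$, so only
parameters with $m+s<n$ arise. We tabulate $C(\ell,r,v)$ for $\ell,r,v<n$
by~\eqref{eq:C}. We then tabulate the $O(kn^2)$ numbers $A_j(m,s)$ by~\eqref{eq:A},
keeping the $O(m^2)$ partial sums for each of them. This costs $O(kn^4)$.

A pattern with $m$ pairs is unranked by applying the two rules $m$ times
to~\eqref{eq:C}. This gives, for each pair, a row of the table and the number of a
choice in that row. To find the pairs in constant time each, from first to last, we
proceed as in the classical shuffle~\cite{Durstenfeld64}. We prepare once an array of
all non-loops on $\{1,\dots,n\}$, sorted by largest letter, and we swap the $i$th
non-loop used into cell $i$. At type $(\ell,r,v)$, the unused non-loops on
$\{1,\dots,v\}$ then fill cells $r+1,\dots,v^2-v$, and those with a larger letter are
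still in their initial cells. A second array treats loops in the same way, and the
swaps are undone at the end. A pattern thus costs $O(m)$.

To unrank $\cA_j(m,s)$ for $j\ge1$, we find $(r,v)$ by binary search in the partial
sums, unrank $\pi$ as above, and unrank $G$ recursively. For $j=0$ there are just two
lists of sinks to choose from. Lists are stored as arrays of pointers to nodes, so
forming $\pi[G]$ means copying a pointer for each loop and creating a node of index $j$
for each other pair. Level $j$ therefore costs $O(m)$, with $m<n$. Adding the root
completes the \BDD.\qed
\end{proof}

\subsubsection*{Comparison with the bounds in terms of spines}
The \emph{spine} of a \BDD\ is the spanning tree of its decision nodes given by a
depth-first search that takes low edges first, each node keeping its index. Let $\tau$
be the number of distinct spines of \BDDs\ of size $n$ and index $k$.\footnote{This set
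of spines is written $\mathcal{T}_{n-2,k}$ in Proposition 3 of~\cite{CG20}. We read
$\mathcal{T}_{n,k}$ in Proposition 7 there as the same set.} Spines serve only to
recover the literal statement of~\cite{CG20}.

\begin{corollary}
The number $N(n,k)$ and the unranking tables can be computed with
$O(\frac1k2^{3k^2/2+k})$ arithmetic operations. Unranking then takes $O(n\tau)$
operations.
\end{corollary}

\begin{proof}
A \BDD\ of index $k$ has at most $2^k-1$ decision nodes. We may thus assume
$n\le2^k+1$, and then $kn^4=O(k\,16^k)$, which gives the first bound.

For $n=3$ the two \BDDs, those of $x_k$ and $\neg x_k$, are output directly. Let
$n\ge4$, and let $(\ell_j,r_j,v_j)$, for $1\le j<k$, be the types of the patterns met
in one unranking. Let $t$ be the number of $j$ with $\ell_j>0$. Level $j$ costs
$O(\ell_j+r_j)$, with $\ell_j<n$ and $\sum_j r_j=n-3$. The total is $O(n+nt)$, so it is
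enough to show that $t\le\tau$.

If some $r_j$ is zero, the \BDD\ uses $d$ of the variables $x_1,\dots,x_{k-1}$, with
$1\le d\le k-2$. Renaming them in an order-preserving way gives
$\binom{k-1}{d}\ge k-1\ge t$ distinct spines.

Otherwise, $t$ of the patterns contain both a loop and a non-loop. By reordering its
pairs and renaming its letters, each of these can be made to start with either kind of
pair. Types are unchanged, so by Proposition~\ref{prop:subst} all $2^t$ combinations
give \BDDs\ of size $n$ and index $k$. The path of low edges from the root follows the
first entries of the lists, so it meets index $j$ exactly when the pattern at level $j$
starts with a non-loop. This path is the leftmost branch of the spine, whence
$\tau\ge2^t\ge t$.\qed
\end{proof}

\emph{To conclude, the proof of Proposition~\ref{prop:perc} is unchanged if functions of
index $j$ are marked with their own probability $u_j$, and it then counts \BDDs\ by
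their number of nodes of each index. We leave open whether unranking in $O(kn)$
operations is possible after a pre-computation of only $O(kn^3)$ operations.}

\begin{thebibliography}{11}

\bibitem{AMR07}
Almeida, M., Moreira, N., Reis, R.: Enumeration and generation with a string automata
representation. Theor. Comput. Sci. \textbf{387}(2), 93--102 (2007)

\bibitem{Bryant86}
Bryant, R.E.: Graph-based algorithms for Boolean function manipulation. IEEE Trans.
Computers \textbf{35}(8), 677--691 (1986)

\bibitem{CG20}
Cl\'ement, J., Genitrini, A.: Binary decision diagrams: from tree compaction to
sampling. In: LATIN 2020. LNCS, vol. 12118, pp. 571--583. Springer (2020).
arXiv:1907.06743

\bibitem{CG23}
Cl\'ement, J., Genitrini, A.: An iterative approach for counting reduced ordered binary
decision diagrams. In: MFCS 2023. LIPIcs (2023). arXiv:2211.04938

\bibitem{Dhar83}
Dhar, D.: Exact solution of a directed-site animals-enumeration problem in three
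dimensions. Phys. Rev. Lett. \textbf{51}, 853--856 (1983)

\bibitem{Durstenfeld64}
Durstenfeld, R.: Algorithm 235: Random permutation. Commun. ACM \textbf{7}(7), 420
(1964)

\bibitem{Knuth11}
Knuth, D.E.: The Art of Computer Programming, Volume 4A. Addison-Wesley (2011)

\bibitem{LM07}
Le Borgne, Y., Marckert, J.-F.: Directed animals and gas models revisited. Electron. J.
Combin. \textbf{14}, R71 (2007)

\bibitem{NV19}
Newton, J., Verna, D.: A theoretical and numerical analysis of the worst-case size of
reduced ordered binary decision diagrams. ACM Trans. Comput. Log. \textbf{20}(1),
6:1--6:36 (2019)

\bibitem{NW78}
Nijenhuis, A., Wilf, H.S.: Combinatorial Algorithms, 2nd edn. Academic Press (1978)

\bibitem{Wegener00}
Wegener, I.: Branching Programs and Binary Decision Diagrams. SIAM (2000)

\end{thebibliography}
\end{document}
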